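\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\H}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fe}{\mathfrak e}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\d}{\,\mathrm d}
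\allowdisplaybreaks

\begin{document}

\title[Minimum selection at the critical noise level]{Minimum selection at the critical noise level\\ for continuous time stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study continuous time stochastic gradient descent with isotropic noise whose variance is proportional to the objective function. Wojtowytsch showed that its invariant distributions collapse onto the manifold of minimizers as the noise decreases to a threshold, and identified their limit.

We determine the law of the process itself for all large times and all noise levels close to the threshold, on either side, with an error of optimal order when the Hessian is Lipschitz. The earlier limit is one endpoint of an explicit one-parameter family. Just above, exactly at, and just below the threshold, the process selects minima by three different notions of flatness, none of which depends on the initial point. At the threshold, the time averages of a trajectory converge in distribution to a random, purely atomic measure.
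\end{abstract}

\maketitle

\section{Introduction}

An overparametrized model can fit its training data in many ways. The training loss $f:\R^m\to[0,\infty)$ then vanishes on a whole manifold $N$, and it is the optimization algorithm that decides which point of $N$ is used. For stochastic gradient descent (SGD) this decision is influenced by the noise in the gradient estimates. The noise disappears on $N$, since every data point is fitted there.

A simple model with this feature was analyzed by Wojtowytsch \cite{W}:
\begin{equation}\label{eq sde}
\mathrm d\theta_t=-\nabla f(\theta_t)\d t+\sqrt{2\eps f(\theta_t)}\d B_t .
\end{equation}
The parameter $\eps>0$ is proportional to the learning rate. Suppose that $N$ is compact of co-dimension $k\ge3$, and that the Hessian $H(y)$ of $f$ in the directions normal to $N$ is positive definite at every $y\in N$. The stationary density $f^{-1-1/\eps}$ is integrable near $N$ exactly when $\eps$ exceeds
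\[
\bar\eps=\frac{2}{k-2}.
\]
The main theorem of \cite{W} identifies the limit of the normalized stationary densities as $\eps\searrow\bar\eps$. It is a distribution on $N$ which favors flat minima. That theorem concerns stationary solutions only. Whether the process approaches them was left open, and no selection rule was obtained for $\eps\le\bar\eps$.

In this article we describe the process on both sides of the threshold. Our main result, Theorem \ref{theorem main}, says that for large $t$ and $\eps$ close to $\bar\eps$,
\[
\mathrm{law}(\theta_t)\approx\pi_{\delta\sqrt t},\qquad \delta=\frac2{\bar\eps}-\frac2\eps,
\]
where $(\pi_\tau)_{-\infty\le\tau\le\infty}$ is an explicit family of distributions on $N$. No relation between $t$ and $\delta$ is required. If the Hessian is Lipschitz, the error is $O(|\delta|+t^{-1/2})$. In terms of
\[
w_+=\det(H)^{-1/2},\qquad w_-=\frac{k-2}2\int_0^\infty\det(H+uI)^{-1/2}\d u,
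\]
we obtain three regimes.
\begin{enumerate}
\item Just above the threshold, the law of $\theta_t$ converges to the invariant distribution. This is close to the distribution on $N$ with density proportional to $w_+$, which is the limit found in \cite{W}.
\item At the threshold, the law of $\theta_t$ converges to a different distribution, with density proportional to $\sqrt{w_+w_-}$.
\item Just below the threshold, $\theta_t$ converges almost surely to a minimizer. The law of this minimizer is close to the distribution with density proportional to $w_-$, wherever the process is started outside $N$.
\end{enumerate}
Thus the limits $t\to\infty$ and $\eps\to\bar\eps$ do not commute in general. The preference between two minima can even be reversed at the threshold (Example \ref{example reversal}).

We also correct a conclusion of \cite{W}: the weight $w_+$ is the same as the one selected by small homogeneous noise. Notions of flatness which are specific to \eqref{eq sde} do exist, but they appear in the second and third regime.

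After a discussion of earlier work, we state the results in Section \ref{section results} and list some open questions in Section \ref{section conclusion}. All proofs are in the appendices.

\subsection{Context}

The closest earlier result is \cite[Theorem 2.11]{W}, described above. Convergence to equilibrium is proved in \cite[Theorems 2.9 and D.1]{W} for strictly positive objective functions of quadratic growth, and for certain objective functions with finitely many zeros at which they are not $C^{1,1}$. Linear convergence of discrete time SGD with small noise of this type is studied in \cite{W1}. The small noise limit of Boltzmann distributions on a manifold of minimizers goes back to Hwang \cite{Hw}.

Barbieri, Bonforte and Ibarrondo \cite{BBI} construct steady states for Fokker--Planck equations of SGD with general degenerate noise. Their convergence results concern non-degenerate or constant diffusion matrices. Other rigorous descriptions of minimum selection use a special architecture \cite{PPF}, or noise which persists on $N$ \cite{LWA}.

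Diffusions which degenerate on an invariant set are classically studied through a transversal Lyapunov exponent \cite{Kh}. Freidlin and Koralov \cite{FK} describe their long time behavior when the motion on each invariant manifold is ergodic and each manifold is strictly attracting or strictly repelling. See also \cite{KL} for repelling surfaces and \cite{BRY} for a classification in dimensions one and two under hyperbolicity assumptions. Our Theorem \ref{theorem off} uses the standard methods of this theory. Theorems \ref{theorem main} and \ref{theorem occupation} concern a situation excluded in \cite{FK}: every point of $N$ is an equilibrium, and the exponent passes through zero. For null recurrent degenerate diffusions in one dimension, see \cite{PDT}.

The picture behind our results is a diffusion on a star of half-lines with a flux condition at the center, as in \cite{FW}. Here there is one half-line for each point of $N$. For finitely many half-lines, the occupation times obey the generalized arcsine laws of Lamperti \cite{La} and Barlow, Pitman and Yor \cite{BPY}, which also occur for intermittent maps \cite{Se}. The weights in Theorem \ref{theorem occupation} have the Poisson--Dirichlet law with parameters $(1/2,0)$, see \cite{PY}. These limiting objects are known, and our contribution is to derive them from \eqref{eq sde}.

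The proof rests on an approximation of the resolvent. Resolvents have been used for heat kernel bounds on manifolds with finitely many parabolic ends in \cite{GIS}. The duality argument which gives the sharp rate is modelled on the Aubin--Nitsche argument from finite element theory.

\subsection{Notation and conventions}

The parameter $\eps$ is called $\eta\sigma$ in \cite{W}, and the factor $2$ in \eqref{eq sde} makes the Fokker--Planck equations of the two articles agree. Results of \cite{W} are numbered as in the arXiv version.

We write $P_t(x,\cdot)$ for the law of $\theta_t$ given $\theta_0=x$, and $\pi(g)=\int g\d\pi$ for a measure $\pi$. The norm
\[
\|\pi\|_{BL}=\sup\big\{|\pi(g)| : |g|\le1,\ \mathrm{Lip}(g)\le 1\big\}
\]
metrizes weak convergence of probability measures. The area measure on $N$ is $\H^n$, the unit sphere in the normal space at $y\in N$ is $S_y$, and $\mathrm d\omega$ is the uniform probability measure on $S_y$.

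\section{Continuous time SGD near the critical noise level}\label{section results}

\subsection{The SDE model and its invariant measure}

We make the following assumptions.
\begin{enumerate}
\item[(A1)] $f\in C^2(\R^m,[0,\infty))$, and $N=f^{-1}(0)$ is a non-empty compact $n$-dimensional $C^2$-submanifold without boundary. On $N$, the Hessian $D^2f$ has rank $k=m-n\ge3$.
\item[(A2)] There are $\gamma>2m/k$ and $c_1,R>0$ such that $f(\theta)\ge c_1|\theta|^\gamma$ for $|\theta|\ge R$.
\item[(A3)] For some $\eps_1>\bar\eps$ with $\gamma(1+1/\eps_1)>m$, solutions of \eqref{eq sde} with $\eps=\eps_1$ almost surely do not explode in finite time.
\end{enumerate}
The manifold may be disconnected or finite. Conditions (A1) and (A2) are those used in \cite[Theorem 2.11]{W}; for $k\le2$ there is no threshold. Condition (A3) is implicit there. If a distribution with positive density is invariant, then there is no explosion from almost any initial point, and hence from none (see Appendix \ref{appendix existence}). The condition does not follow from the other two.

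\begin{lemma}\label{lemma existence}
Assume (A1) and (A2).
\begin{enumerate}
\item Condition (A3) holds if $\gamma>2\frac{m-2}{k-2}$. It fails if $\gamma\le2\frac{m-2}{k-2}$ and $f(\theta)=|\theta|^\gamma$ for large $|\theta|$.
\item If (A3) holds and $0<\eps\le\eps_1$, then solutions starting in $\Omega:=\R^m\setminus N$ exist and stay in $\Omega$ for all time.
\end{enumerate}
\end{lemma}

From now on we assume (A1)--(A3) and $0<\eps\le\eps_1$. The generator of \eqref{eq sde} is
\[
Lu=\eps f\Delta u-\nabla f\cdot\nabla u=\eps f^{1+1/\eps}\div\big(f^{-1/\eps}\nabla u\big).
\]
It is symmetric with respect to the measure $\mu=f^{-1-1/\eps}\d\theta$ on $\Omega$. We set
\[
\delta=k-2-\frac2\eps,\qquad q(y,\omega)=\frac12\,\omega^TD^2f(y)\,\omega\quad(y\in N,\ \omega\in S_y).
\]
The number $\delta$ has the sign of $\eps-\bar\eps$. The measure $\mu$ is finite outside every neighborhood of $N$, and $\mu(\Omega)<\infty$ if and only if $\delta>0$.

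\subsection{Convergence away from the threshold}

We first confirm the behavior anticipated in \cite{W}.

\begin{theorem}\label{theorem off}
Let $\theta_0=x\in\Omega$.
\begin{enumerate}
\item If $\eps>\bar\eps$, then $P_t(x,\cdot)\to\mu/\mu(\Omega)$ in total variation. In particular, this is the only invariant distribution which gives no mass to $N$.
\item If $\eps<\bar\eps$, then $\theta_t$ converges almost surely to a random point $\theta_\infty\in N$, and
\[
\lim_{t\to\infty}\frac{\log\dist(\theta_t,N)}t=\Lambda(\theta_\infty),\qquad
\Lambda(y):=\eps\delta\,\frac{\int_{S_y}q^{-1/\eps}\d\omega}{\int_{S_y}q^{-1-1/\eps}\d\omega}<0 .
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{appendix off}.

\subsection{Flat minimum selection}

Define three positive continuous functions on $N$ by
\begin{equation}\label{eq weights}
w_+(y)=\int_{S_y}(2q)^{-\frac k2}\d\omega,\qquad w_-(y)=\int_{S_y}(2q)^{1-\frac k2}\d\omega,\qquad d(y)=\frac{w_-(y)}{(k-2)\,w_+(y)} .
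\end{equation}
Lemma \ref{lemma weights} below shows that $w_\pm$ are the functions from the introduction.

The following heuristic motivates the statement and is not used in the proof. Close to $N$, the nearest point $y\in N$ hardly moves. The depth $s=-\log\dist(\theta,N)$ behaves on long time scales like a diffusion with generator $d(y)(\partial_s^2-\delta\partial_s)$. So every $y$ carries a half-line with mass proportional to $w_+(y)$ and conductance proportional to $w_-(y)$, and the process changes half-lines only when it returns to depth of order one. In equilibrium the half-lines are weighted by mass. When the process escapes along one of them, they are weighted by conductance.

For $\lambda$ in the sector $\cS=\{\lambda\in\mathbb C\setminus\{0\}:|\arg\lambda|\le2\pi/3\}$, $\delta\in\R$ and $d>0$, let
\[
\zeta(\lambda,\delta,d)=\frac12\Big(\sqrt{\delta^2+4\lambda/d}-\delta\Big)
\]
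with the principal square root. Let $\Gamma$ consist of the rays $\{|z|\ge1,\ \arg z=\pm2\pi/3\}$ and the arc of the unit circle which joins them through $z=1$, oriented from the lower to the upper half-plane. For $\tau\in\R$, let $\pi_\tau$ be the measure on $N$ with density
\begin{equation}\label{eq crossover}
\frac{\mathrm d\pi_\tau}{\mathrm d\H^n}(y)=\frac1{2\pi i}\int_\Gamma\frac{w_-(y)\,\zeta(z,\tau,d(y))}{\int_Nw_-(y')\,\zeta(z,\tau,d(y'))\d\H^n(y')}\;\frac{e^z}z\d z .
\end{equation}

\begin{theorem}\label{theorem main}
Assume (A1)--(A3), and let $Q\subset\Omega$ be compact.
\begin{enumerate}
\item Every $\pi_\tau$ is a probability measure. The map $\tau\mapsto\pi_\tau$ extends to $[-\infty,\infty]$, continuously in total variation, and
\[
\pi_{+\infty}\propto w_+\,\H^n,\qquad\pi_0\propto\sqrt{w_+w_-}\;\H^n,\qquad\pi_{-\infty}\propto w_-\,\H^n .
\]
\item As $t\to\infty$ and $\eps\to\bar\eps$ jointly, in any manner,
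\[
\sup_{x\in Q}\big\|P_t(x,\cdot)-\pi_{\delta\sqrt t}\big\|_{BL}\to0 .
\]
\item If $D^2f$ is Lipschitz near $N$, there are $C,\delta_0>0$ such that
\[
\sup_{x\in Q}\big\|P_t(x,\cdot)-\pi_{\delta\sqrt t}\big\|_{BL}\le C\big(|\delta|+t^{-1/2}\big)\qquad\text{for all }t\ge1,\ |\delta|\le\delta_0 .
\]
Neither term on the right can be replaced by one of smaller order.
\end{enumerate}
\end{theorem}

The main estimate is proved in Appendix \ref{appendix resolvent}, and the results of this subsection and the next are derived in Appendix \ref{appendix selection}. Letting $t\to\infty$ first and using Theorem \ref{theorem off}, we obtain the three regimes.

\begin{corollary}\label{corollary three}
For every $x\in\Omega$ the weak limit $P^\eps_\infty(x,\cdot)=\lim_{t\to\infty}P_t(x,\cdot)$ exists, and
\[
\lim_{\eps\searrow\bar\eps}P^\eps_\infty(x,\cdot)=\pi_{+\infty},\qquad P^{\bar\eps}_\infty(x,\cdot)=\pi_0,\qquad\lim_{\eps\nearrow\bar\eps}P^\eps_\infty(x,\cdot)=\pi_{-\infty}.
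\]
If $D^2f$ is Lipschitz near $N$, both one-sided limits hold with error $O(|\eps-\bar\eps|)$ in $\|\cdot\|_{BL}$.
\end{corollary}

Since $P^\eps_\infty(x,\cdot)=\mu/\mu(\Omega)$ for $\eps>\bar\eps$, the first limit is \cite[Theorem 2.11]{W}. The third describes the law of the minimizer $\theta_\infty$ to which SGD converges. To compare the three rules, we evaluate the weights.

\begin{lemma}\label{lemma weights}
If $\lambda_1,\dots,\lambda_k$ are the non-zero eigenvalues of $D^2f(y)$, then
\[
w_+(y)=\prod_{i=1}^k\lambda_i^{-1/2},\qquad w_-(y)=\frac{k-2}2\int_0^\infty\prod_{i=1}^k(\lambda_i+u)^{-1/2}\d u .
\]
\end{lemma}

\begin{remark}
By the first formula, $\pi_{+\infty}$ equals the small noise limit of the Boltzmann distributions in \cite[Theorem 2.12]{W}. The two are said to differ in \cite[Remark 2.13]{W}. The computation there is in co-dimension two and uses the exponent $-1/2$ where the definition gives $-1$.

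The qualitative distinction proposed in that remark does hold for $w_-$. If one eigenvalue tends to zero while the others are fixed, then $w_+\to\infty$, but $w_-$ stays bounded. Just below the threshold, a single very flat direction therefore gives a minimum only a bounded advantage.
\end{remark}

\begin{example}\label{example reversal}
Let $m=k=3$ and $N=\{y_1,y_2\}$, with Hessians $I$ and $\mathrm{diag}(\ell^2,\ell^2,\ell^{-6})$. Then $w_\pm(y_1)=1$, $w_+(y_2)=\ell$ and
\[
w_-(y_2)\le\frac12\int_0^\infty\frac{\mathrm du}{\sqrt u\,(\ell^2+u)}=\frac\pi{2\ell}.
\]
Hence $\pi_{+\infty}(\{y_2\})\to1$ and $\pi_{-\infty}(\{y_2\})\to0$ as $\ell\to\infty$. For large $\ell$, the invariant distribution just above the threshold sits almost entirely near $y_2$, while SGD just below the threshold converges to $y_1$ with probability close to one.
\end{example}

\subsection{Time averages at the threshold}

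The measure $\pi_0$ describes the outcome of many independent runs. A single run behaves differently. Let $0<\xi_1<\xi_2<\dots$ be the points of a Poisson process of unit intensity, and let $Y_1,Y_2,\dots$ be independent samples from $\pi_0$, independent of the $\xi_i$. Define random probability measures by
\[
\Xi_t(g)=\frac1t\int_0^tg(\theta_s)\d s,\qquad\Xi(g)=\frac{\sum_i\xi_i^{-2}g(Y_i)}{\sum_i\xi_i^{-2}} .
\]

\begin{theorem}\label{theorem occupation}
If $\eps=\bar\eps$ and $\theta_0=x\in\Omega$, then $\Xi_t$ converges to $\Xi$ in distribution as $t\to\infty$, with respect to the weak topology on probability measures.
\end{theorem}

The mean of $\Xi$ is $\pi_0$, but $\Xi$ is purely atomic even when $N$ has positive dimension. A long critical run thus spends most of its time near a few randomly chosen minimizers.

\section{Conclusion}\label{section conclusion}

Near the critical noise level, minimum selection in \eqref{eq sde} is governed by the Hessian on $N$ and the single parameter $\delta\sqrt t$. The invariant distributions describe only the regime $\delta\sqrt t\to+\infty$. When SGD converges to a minimizer, it follows a different rule, which may rank the minima in the opposite order.

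As in \cite{W}, the noise is isotropic and $N$ is compact. Our proof uses the reversibility of the process and the fact that all minimizers lose their stability at the same noise level. Neither should be expected for mini-batch noise. We also have no formula for the law of $\theta_\infty$ at a fixed distance below the threshold, and we do not treat discrete time.

\newpage
\appendix

\section{Proof of Lemma \ref{lemma existence}: Global existence}\label{appendix existence}

We begin with some facts which are used in all appendices. They require only (A1) and (A2).

{\bf Coordinates.} Let $r=\dist(\cdot,N)$ and $M=\{(y,\omega):y\in N,\ \omega\in S_y\}$, with the measure $\mathrm d\nu=|S^{k-1}|\d\omega\d\H^n(y)$. For small $r_0>0$, the formula
\[
\theta=y+r\omega,\qquad r=r_0e^{-s},
\]
defines a $C^1$-diffeomorphism from $M\times(0,\infty)$ to $\cT=\{0<r<r_0\}$, which extends across $s=0$. Uniformly on $M$ as $r\to0$,
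\begin{equation}\label{eq taylor}
\mathrm d\theta=J\,r^k\d s\d\nu,\quad J=1+O(r),\qquad f=r^2\big(q+o(1)\big),\qquad\nabla f=r\big(D^2f(y)\omega+o(1)\big).
\end{equation}
We enlarge $R$ so that $\overline\cT\subset B_R$, and fix a smooth function $0\le\psi\le1$ which vanishes on $B_R$ and equals one outside $B_{R+1}$.

{\bf The process.} By \eqref{eq taylor}, $|\nabla f|^2\le Cf$ on bounded sets. So the coefficients of \eqref{eq sde} are locally Lipschitz, and there is a unique solution up to an explosion time $T$. The drift and the diffusion coefficient of $\log f(\theta_t)$ are bounded while $\theta_t$ stays in a bounded set. Hence a solution starting in $\Omega$ does not reach $N$ before $T$. The set $\Omega$ is connected, and $L$ is locally uniformly elliptic there with $C^1$ coefficients. Therefore the sub-probability measures $P_t(x,\cdot)$ have positive densities for $t>0$ and $x\in\Omega$.

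{\bf The Dirichlet form.} We use complex-valued functions and the \emph{bilinear} form
\[
\cE(u,v)=\eps\int_\Omega\nabla u\cdot\nabla v\,f^{-1/\eps}\d\theta,\qquad\cE(v):=\cE(v,\bar v).
\]
Let $\F\subset H^1_{loc}(\Omega)$ be the closure of $C_c^\infty(\Omega)$ in the norm $(\cE(v)+\|v\|_{L^2(\mu)}^2)^{1/2}$. Let $A\le0$ be the self-adjoint operator on $L^2(\mu)$ associated with $(\cE,\F)$. If $b$ is smooth and bounded with $\inf b>0$, and $h\in L^2(\mu)$, then
\begin{equation}\label{eq feynman-kac}
(b-A)^{-1}h\,(x)=\E_x\int_0^Te^{-\int_0^tb(\theta_s)\d s}\,h(\theta_t)\d t\qquad\text{for a.e. }x .
\end{equation}
To see this for $0\le h\in C_c^\infty(\Omega)$, exhaust $\Omega$ by smooth domains $\Omega_j\Subset\Omega$ and solve $(b-L)v_j=h$ in $\Omega_j$ with zero boundary values. By It\^o's formula, $v_j$ is the right hand side of \eqref{eq feynman-kac} with $T$ replaced by the exit time from $\Omega_j$. It is also the orthogonal projection of the left hand side onto $H_0^1(\Omega_j)$ for the quadratic form $\cE(v)+\int b|v|^2\d\mu$. Now let $j\to\infty$. General $h$ follow by a monotone class argument. Taking $b$ constant shows that $P_t=e^{tA}$ on $L^2(\mu)$.

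\begin{proof}[Proof of Lemma \ref{lemma existence}]
{\bf Step 1.} Let $\gamma(1+1/\eps)>m$, so that $\psi\in L^2(\mu)$. We claim that there is no explosion if and only if $\psi\in\F$. The function $L\psi$ has compact support in $\Omega$. It\^o's formula for $e^{-t}\psi(\theta_t)$ and \eqref{eq feynman-kac} give
\[
\psi(x)=\E_x\big[e^{-T}\big]+(1-A)^{-1}(\psi-L\psi)(x)\qquad\text{for a.e. }x .
\]
So $\psi\in\F$ if there is no explosion. Conversely, if $\psi\in\F$, integration by parts against $C_c^\infty(\Omega)$ shows that $\psi=(1-A)^{-1}(\psi-L\psi)$. Then $\P_x(T<\infty)=0$ for a.e.\ $x$. Since $P_t(x,\cdot)$ has a density, $\P_x(t<T<\infty)=0$ for all $x\in\Omega$ and $t>0$, which proves the claim.

{\bf Step 2.} Assume (A3), and approximate $\psi$ by functions in $C_c^\infty(\Omega)$ in the norm belonging to $\eps_1$. After multiplication by a fixed cut-off function, all of them vanish near $N$, and so are supported in a fixed set $\{f\ge c\}$ with $c>0$. On this set $f^{-1/\eps}\le C_\eps f^{-1/\eps_1}$ for $\eps\le\eps_1$. Hence $\psi\in\F$ for every $\eps\le\eps_1$. This proves (2).

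{\bf Step 3.} If $\gamma>\bar\eps(m-2)$, choose $\eps_1>\bar\eps$ with $\gamma>\eps_1(m-2)$ and $\gamma(1+1/\eps_1)>m$. Let $\chi\in C_c^\infty(\R^m)$ equal one near the origin. For $\eps=\eps_1$, the functions $\psi\,\chi(\cdot/j)$ converge to $\psi$ in $L^2(\mu)$, and the energy of the difference is $O(j^{m-2-\gamma/\eps_1})$. So (A3) holds by Step 1.

Finally, let $f=|\theta|^\gamma$ outside $B_R$ with $\gamma\le\bar\eps(m-2)$, and let $\eps>\bar\eps$. Since $\gamma>2$, for small $p>0$ we have
\[
L|\theta|^{-p}=p\,\big(\gamma-\eps(m-2)+\eps p\big)\,|\theta|^{\gamma-2-p}\le-c<0\qquad\text{for }|\theta|>R .
\]
By optional stopping, a solution starting at $|x|>R$ either explodes or reaches $\overline{B_R}$ in finite expected time. The second event has probability at most $(R/|x|)^p<1$. So (A3) fails.
\end{proof}

From here on, (A3) holds and $\eps\le\eps_1$. We record a consequence.

\begin{lemma}\label{lemma domain}
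Let $v\in L^2(\mu)$ be locally Lipschitz on $\Omega$ and constant outside a ball, with $\cE(v)<\infty$. Then $v\in\F$.
\end{lemma}

\begin{proof}
After subtracting a multiple of $\psi\in\F$, we may assume that $v$ has bounded support. Let $\chi_j$ be the function which equals $0$ for $s\ge j+1$, is affine in $s$ on $[j,j+1]$, and equals $1$ elsewhere. Then $f|\nabla\chi_j|^2\le C\,1_{\{s\ge j\}}$, so $\chi_jv\to v$ in the norm of $\F$ by dominated convergence. The functions $\chi_jv$ belong to $\F$ by mollification.
\end{proof}

\section{Proof of Theorem \ref{theorem off}: Convergence away from the threshold}\label{appendix off}

\begin{proof}
{\bf Step 1.} Let $\delta>0$. Then $1\in L^2(\mu)$ and $P_t1=1$, so $\mu/\mu(\Omega)$ is invariant by the symmetry of $P_t$. Doob's theorem \cite{KS} states that a Markov chain with an invariant probability measure and mutually equivalent transition probabilities converges to that measure in total variation from every initial point. It applies to $P_1$ on $\Omega$. The total variation distance to an invariant distribution is non-increasing in $t$, and (1) follows.

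{\bf Step 2.} From now on let $\delta<0$. The nearest point map $\theta\mapsto y$ is $C^1$, and its derivative on $N$ is the tangential projection. Since $\nabla r=(\theta-y)/r$, we have $r\in C^2(\cT)$ and $r\Delta r=k-1+o(1)$. By \eqref{eq taylor},
\[
L\log r=\eps\delta\,q+o(1),\qquad Lr^p=p\,r^p\big(L\log r+p\,\eps f/r^2\big).
\]
So there are $r_1,c,p>0$ such that $L\log r\le-c$ and $Lr^p\le0$ for $0<r\le r_1$. By optional stopping, a solution starting in $\{r\le r_1/2\}$ never reaches $\{r=r_1\}$ with probability at least $1-2^{-p}$.

{\bf Step 3.} We show that $\{r\le r_1/2\}$ is reached almost surely. Let $O=\{r>r_1/2\}$ and $h(x)=\P_x(\theta_t\in O\text{ for all }t)$. The argument for \eqref{eq feynman-kac} shows that the semigroup of the process killed on leaving $O$ is associated with the closure of $\cE$ on $C_c^\infty(O)$. The function $h$ lies in $L^2(O,\mu)$ and is fixed by this semigroup. Hence it belongs to the form domain and has zero energy. Its extension by zero is then in $\F$ and has zero gradient on the connected set $\Omega$. So $h=0$ a.e., and $h\le P_1h=0$ everywhere.

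By the strong Markov property and Step 2, $\theta_t$ eventually stays in $\{r<r_1\}$. There, the martingale part of $\log r(\theta_t)$ has quadratic variation $O(t)$, so it is $o(t)$ almost surely. Thus $r(\theta_t)$ decays exponentially. Consequently $\int_0^\infty(|\nabla f|+f)(\theta_t)\d t<\infty$, and $\theta_t$ converges to a point of $N$.

{\bf Step 4.} We identify the rate by Khasminskii's method. Fix $y_0\in N$, let $H=H(y_0)$, and consider the operator $L_0=\frac\eps2(z^THz)\Delta-Hz\cdot\nabla$ on the normal space. For a function $\chi$ on $S=S_{y_0}$ and $\Psi_0(z)=\log|z|+\chi(z/|z|)$, we have
\[
L_0\Psi_0=\eps\delta q+\eps q^{1+1/\eps}\div_S\big(q^{-1/\eps}\nabla_S\chi\big).
\]
By the definition of $\Lambda$ and the Fredholm alternative, there is a smooth $\chi$ with $L_0\Psi_0=\Lambda(y_0)$.

Near $y_0$, write $N=F^{-1}(0)$ for a $C^2$ map $F$ into the normal space such that $DF(y_0)$ is the orthogonal projection. As $\theta\to y_0$,
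\[
DF\,DF^T=I+o(1),\qquad f=\tfrac12F^THF+o(|F|^2),\qquad DF\,\nabla f=HF+o(|F|).
\]
The first and second derivatives of $\Psi_0$ are homogeneous of degree $-1$ and $-2$. Hence $\Psi=\Psi_0\circ F$ satisfies $L\Psi\to\Lambda(y_0)$ as $\theta\to y_0$, while $\Psi-\log r$ and $f|\nabla\Psi|^2$ stay bounded.

Given $j\in\mathbb N$, cover $N$ by finitely many open neighborhoods of points $y_0$, on each of which $L\Psi$ and $\Lambda$ differ from $\Lambda(y_0)$ by at most $1/j$. Almost surely $\theta_t$ eventually stays in one which contains $\theta_\infty$. It\^o's formula for $\Psi$ shows, as in Step 3, that all limit points of $t^{-1}\log r(\theta_t)$ are within $2/j$ of $\Lambda(\theta_\infty)$. Let $j\to\infty$.
\end{proof}

\section{A resolvent estimate near the threshold}\label{appendix resolvent}

Fix $0<\delta_0\le1/2$ such that $|\delta|\le\delta_0$ implies $\eps\le\eps_1$. Fix a compact set $Q\subset\Omega$ and a smooth bounded function $b$ on $\R^m$ with $\inf b>0$. For Theorem \ref{theorem main} we need only $b=1$. For $\lambda\in\cS$ put
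\[
\kappa=|\delta|+|\lambda|^{1/2},\qquad\cB(u,v)=\cE(u,v)+\lambda\int uv\,b\d\mu,\qquad\|v\|_\lambda^2=\cE(v)+|\lambda|\,\|v\|^2_{L^2(\mu)} .
\]
For $\alpha,\beta\ge0$ we have $|\alpha+\lambda\beta|\ge\frac12(\alpha+|\lambda|\beta)$. Hence
\begin{equation}\label{eq coercive}
\|v\|_\lambda^2\le C\,|\cB(v,\bar v)| ,
\end{equation}
and $\lambda b-A$ is invertible by the Lax--Milgram theorem.

Let $g\in C_c^\infty(B_{R+2})$ with $|g|\le1$ and $|\nabla g|\le1$. By \eqref{eq taylor}, $\cE(g)\le C$ and $Lg=O(r)$, so that $Lg\in L^2(\mu)$. Define
\[
u_\lambda=g+(\lambda b-A)^{-1}Lg,\qquad c_\lambda=\frac{\int_Ng\,w_-\,\zeta(\lambda,\delta,d/b)\d\H^n}{\int_Nw_-\,\zeta(\lambda,\delta,d/b)\d\H^n}.
\]
The function $u_\lambda$ solves $Lu_\lambda=\lambda b(u_\lambda-g)$ in $\Omega$, and we use its continuous representative.

\begin{theorem}\label{theorem resolvent}
There is a constant $C$, and for every $\varrho\in(0,1/2]$ a constant $K$, such that
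\[
\sup_Q|u_\lambda-c_\lambda|\le(C\varrho+K\kappa)\,(1+|\lambda|)^{m+1}
\]
for all $\lambda\in\cS$, $|\delta|\le\delta_0$ and $g$ as above. If $D^2f$ is Lipschitz near $N$, this also holds for $\varrho=0$.
\end{theorem}

Constants $C$ and $K$ may change from line to line, and never depend on $\lambda$, $\delta$ or $g$. Only $K$ may depend on $\varrho$. We write $\vartheta$ for any quantity of the form $C\varrho+K\kappa$. The size of $\zeta$ is measured by
\[
a=\begin{cases}\kappa&\delta\le0\\|\lambda|/\kappa&\delta>0,\end{cases}
\]
which satisfies
\begin{equation}\label{eq a}
a\le\kappa,\qquad a^2+|\lambda|\le2a\kappa .
\end{equation}

\begin{lemma}\label{lemma zeta}
Let $I\subset(0,\infty)$ be a compact interval. For all $\lambda\in\cS$, $\delta\in\R$, $d\in I$ and $s\ge0$,
\begin{equation}\label{eq zeta}
|\zeta|+|\partial_d\zeta|\le Ca,\qquad|e^{-\zeta s}|^2e^{-\delta s}\le e^{-\kappa s/C},\qquad\zeta(\zeta+\delta)=\lambda/d .
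\end{equation}
For every continuous $\tilde d:N\to I$ we have $\big|\int_Nw_-\,\zeta(\lambda,\delta,\tilde d)\d\H^n\big|\ge a/C$.
\end{lemma}

\begin{proof}
The number $X=\sqrt{\delta^2+4\lambda/d}=2\zeta+\delta$ has modulus comparable to $\kappa$, and $|\arg X|\le\pi/3$. So $\Re X$ is also comparable to $\kappa$, which gives the exponential bound. The last identity in \eqref{eq zeta} is immediate, and $|\partial_d\zeta|=|\lambda|/(d^2|X|)\le Ca$.

If $\delta\le0$, the modulus and the real part of $\zeta=(X+|\delta|)/2$ are comparable to $\kappa$. If $\delta>0$, the modulus and the real part of $\zeta/\lambda=2/(d(X+\delta))$ are comparable to $1/\kappa$. The remaining claims follow.
\end{proof}

{\bf The coefficients near $N$.} On $\cT$ we have
\[
\eps f^{-1/\eps}r^{-2}\d\theta=\fa\,e^{-\delta s}\d s\d\nu,\qquad b\d\mu=\fm\,e^{-\delta s}\d s\d\nu,
\]
where $\fa=\eps r_0^\delta J(f/r^2)^{-1/\eps}$ and $\fm=b\,r_0^\delta J(f/r^2)^{-1-1/\eps}$ lie between two positive constants. We abbreviate $\iint F=\int_M\int_0^\infty F\,e^{-\delta s}\d s\d\nu$. Then
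\begin{equation}\label{eq energy}
\iint\big(|\partial_sv|^2+|\nabla_\omega v|^2\big)\le\iint r^2|\nabla v|^2\le C\,\cE(v).
\end{equation}
Choose a Lipschitz function $\tilde d$ on $N$ with $|\tilde d\,b/d-1|\le\varrho$, and define functions on $M$ by
\[
\fa_0=\bar\eps\,q^{1-k/2},\qquad\fm_0=q^{-k/2}\,d/\tilde d .
\]
The definition \eqref{eq weights} of $d$ gives
\begin{equation}\label{eq mean zero}
\int_{S_y}\big(\fa_0/\tilde d-\fm_0\big)\d\omega=0\qquad\text{for all }y\in N .
\end{equation}
Let $\fe(s)=\sup_M(|\fa-\fa_0|+|\fm-\fm_0|)$. A bounded function which tends to zero as $s\to\infty$ is at most $\varrho+Ke^{-s}$. So \eqref{eq taylor} implies $\fe(s)\le C\varrho+K(|\delta|+e^{-s})$. Since also $\fe\le C$,
\begin{equation}\label{eq coefficient error}
\int_0^\infty\big(\fe+\fe^2\big)(s)\,e^{-\kappa s/C}\d s\le\vartheta/\kappa .
\end{equation}
If $D^2f$ is Lipschitz near $N$, then $d$ is Lipschitz and $f/r^2=q+O(r)$. In that case all of this holds with $\varrho=0$.

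Let $\langle v\rangle$ be the $\nu$-average of the trace of $v$ on $\{s=0\}$. Fix a smooth connected open set $G\Subset\Omega$ which contains $Q$ and $\{s=0\}$. By the Poincar\'e and trace inequalities on $G$,
\begin{equation}\label{eq poincare}
\|v-\langle v\rangle\|_{L^2(G)}+\big\|v|_{s=0}-\langle v\rangle\big\|_{L^2(\nu)}\le C\,\cE(v)^{1/2}.
\end{equation}

{\bf Approximate solutions.} Let $|\lambda|\le1$, so that $\kappa\le2$, and write $\zeta=\zeta(\lambda,\delta,\tilde d(y))$. For a function $h:N\to\mathbb C$ with $|h|\le C$ and $\mathrm{Lip}(h)\le C$, set
\[
V_h=h(y)\,e^{-\zeta s},\qquad W_h=h(y)\big(1-e^{-\zeta s}\big)\qquad\text{on }\cT,
\]
and extend both by zero. Then $W_h$ is locally Lipschitz on $\Omega$. On $\cT$,
\[
\nabla W_h=\zeta V_h\nabla s+\nabla^\top W_h,\qquad\nabla s=-\omega/r,
\]
where $\nabla^\top W_h$ is the part which comes from the dependence on $y$. It is orthogonal to $\omega$, because $y$ is constant along normal lines. By \eqref{eq zeta}, $|e^{-\zeta s}|\le e^{|\delta|s/2}$. Therefore
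\begin{equation}\label{eq tangential}
|W_h|\le Ca\,s\,e^{|\delta|s/2},\qquad|\nabla^\top W_h|\le Ka\,s\,e^{|\delta|s/2},\qquad\iint r^2|\nabla^\top W_h|^2\le Ka^2,
\end{equation}
where we used $r=r_0e^{-s}$ and $|\delta|\le1/2$. Together with \eqref{eq zeta}, this shows that $V_h\in L^2(\mu)$ and $\cE(W_h)<\infty$. By Lemma \ref{lemma domain},
\[
\phi:=1-W_1\in\F .
\]
Finally, define
\[
\Phi(h)=\int_Mh\,\zeta\,\fa_0\d\nu,\qquad\cR_h(v)=\cE(W_h,v)-\lambda\int V_h\,v\,b\d\mu+\Phi(h)\langle v\rangle .
\]
The number $\Phi(h)$ is a fixed multiple of $\int_Nh\,w_-\zeta\d\H^n$, so $|\Phi(1)|\ge a/C$ by Lemma \ref{lemma zeta}.

\begin{lemma}\label{lemma residual}
For $|\lambda|\le1$ and all $v\in\F$,
\[
|\cR_h(v)|\le\sqrt{\vartheta a}\;\|v\|_\lambda,\qquad|\cR_h(\phi)|\le\vartheta a .
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $v\in C_c^\infty(\Omega)$. We have $\nabla s\cdot\nabla v=r^{-2}\partial_sv$. Integration by parts in $s$ and the identity in \eqref{eq zeta} give
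\[
\iint\fa_0\,\zeta V_h\,\partial_sv=-\int_Mh\,\zeta\,\fa_0\,v|_{s=0}\d\nu+\lambda\iint\frac{\fa_0}{\tilde d}\,V_h\,v .
\]
Hence $\cR_h(v)=I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=\iint\fa\,r^2\,\nabla^\top W_h\cdot\nabla v, &
I_2&=\iint V_h\big[(\fa-\fa_0)\,\zeta\,\partial_sv-\lambda(\fm-\fm_0)\,v\big],\\
I_3&=\lambda\iint\big(\fa_0/\tilde d-\fm_0\big)V_h\,v, &
I_4&=\int_Mh\,\zeta\,\fa_0\,\big(\langle v\rangle-v|_{s=0}\big)\d\nu .
\end{align*}
All terms are continuous on $\F$, so the decomposition holds for every $v\in\F$.

{\bf Step 2.} By \eqref{eq energy}, \eqref{eq poincare} and \eqref{eq tangential}, $|I_1|+|I_4|\le Ka\|v\|_\lambda$. By the Cauchy--Schwarz inequality, \eqref{eq zeta} and \eqref{eq coefficient error},
\[
|I_2|\le C\big(a+|\lambda|^{1/2}\big)\sqrt{\vartheta/\kappa}\;\|v\|_\lambda .
\]
Since $V_h$ does not depend on $\omega$, \eqref{eq mean zero} allows us to subtract from $v$ its average over $S_y$ in $I_3$. The Poincar\'e inequality on the sphere and \eqref{eq energy} then give
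\[
|I_3|\le C|\lambda|\,\kappa^{-1/2}\|v\|_\lambda .
\]
By \eqref{eq a} and $\kappa\le2$, each of these bounds is at most $\sqrt{\vartheta a}\,\|v\|_\lambda$.

{\bf Step 3.} On $\cT$ we have $\phi=e^{-\zeta s}$, which does not depend on $\omega$ and equals one at $s=0$. So $I_3=I_4=0$ for $v=\phi$. By orthogonality, $\nabla^\top W_h\cdot\nabla\phi=-\nabla^\top W_h\cdot\nabla^\top W_1$, and hence $|I_1|\le Ka^2\le\vartheta a$. Finally,
\[
|I_2|\le C\big(a^2+|\lambda|\big)\int_0^\infty\fe(s)\,e^{-\kappa s/C}\d s\le\vartheta a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem resolvent}]
{\bf Step 1. The error in energy.} Let $|\lambda|\le1$ and $c=\Phi(g)/\Phi(1)$, so that $\Phi(g-c)=0$. Lemma \ref{lemma zeta} gives $|c|\le C$ and $|c-c_\lambda|\le C\varrho$. We compare $u_\lambda$ with
\[
U=c+W_{g-c}.
\]
We have $U-g=g_0-V_{g-c}$, where $g_0(\theta)=g(y)-g(\theta)$ on $\cT$ and $g_0=c-g$ elsewhere. Since $|g_0|\le r$ on $\cT$ and $\mu(\Omega\setminus\cT)\le C$,
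\[
\|g_0\|_{L^2(\mu)}+\|g_0\phi\|_{L^1(\mu)}\le C .
\]
Lemma \ref{lemma domain} shows that $U-g\in\F$, and therefore $Z:=U-u_\lambda\in\F$. For $v\in\F$ we have $\cB(u_\lambda-g,v)=\int v\,Lg\d\mu=-\cE(g,v)$. Thus
\[
\cB(Z,v)=\cE(U,v)+\lambda\int(U-g)\,v\,b\d\mu=\cR_{g-c}(v)+\lambda\int g_0\,v\,b\d\mu .
\]
Lemma \ref{lemma residual} and $|\lambda|\le2a\kappa$ give $|\cB(Z,v)|\le\sqrt{\vartheta a}\,\|v\|_\lambda$ and $|\cB(Z,\phi)|\le\vartheta a$. Taking $v=\bar Z$ and using \eqref{eq coercive}, we obtain
\begin{equation}\label{eq error}
\|Z\|_\lambda\le\sqrt{\vartheta a}.
\end{equation}

{\bf Step 2. The average of the error.} By the definition of $\cR_1$,
\begin{equation}\label{eq duality}
\Phi(1)\langle v\rangle=\cB(\phi,v)+\cR_1(v)-\lambda\int_{\Omega\setminus\cT}v\,b\d\mu\qquad\text{for all }v\in\F .
\end{equation}
We take $v=Z$ and use the symmetry of $\cB$, Lemma \ref{lemma residual} and \eqref{eq error}:
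\[
\frac aC\,|\langle Z\rangle|\le\vartheta a+\big(\sqrt{\vartheta a}+C|\lambda|^{1/2}\big)\|Z\|_\lambda\le\vartheta a .
\]
So $|\langle Z\rangle|\le\vartheta$. Since $\sqrt{\vartheta a}\le\sqrt{\vartheta\kappa}\le\vartheta$, inequality \eqref{eq poincare} gives $\|Z\|_{L^2(G)}\le\vartheta$. On $G$ we have $|U-c|\le Ca$ by \eqref{eq tangential}. Altogether,
\begin{equation}\label{eq L2}
\|u_\lambda-c_\lambda\|_{L^2(G)}\le\vartheta\qquad\text{for }|\lambda|\le1 .
\end{equation}

{\bf Step 3. Pointwise bounds.} For every $\lambda\in\cS$ we have $|c_\lambda|\le C$, and $v=u_\lambda-c_\lambda$ solves
\[
Lv=\lambda b\,v+\lambda b\,(c_\lambda-g)\qquad\text{in }G .
\]
On $G$, the ellipticity constants and the $C^1$-norms of the coefficients of $L$ are controlled uniformly in $|\delta|\le\delta_0$. At most $m$ applications of the interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT} and the Sobolev embedding give
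\[
\sup_Q|v|\le C(1+|\lambda|)^m\big(\|v\|_{L^2(G)}+|\lambda|\big).
\]
For $|\lambda|\le1$, the theorem follows from \eqref{eq L2}. For $|\lambda|\ge1$, inequality \eqref{eq coercive} gives $\|u_\lambda-g\|_\lambda\le C\cE(g)^{1/2}\le C$. Then $\|v\|_{L^2(G)}\le C$, and the theorem follows because $\kappa\ge1$.
\end{proof}

\section{Proofs concerning minimum selection}\label{appendix selection}

\begin{proof}[Proof of Theorem \ref{theorem main}]
{\bf Step 1. The measures $\pi_\tau$.} By Lemma \ref{lemma zeta}, the first fraction under the integral in \eqref{eq crossover} is well-defined and bounded uniformly in $z\in\Gamma$, $\tau\in\R$ and $y\in N$. Its integral over $N$ is one, and $\frac1{2\pi i}\int_\Gamma e^zz^{-1}\d z=1$. So $\pi_\tau$ has total mass one. For fixed $z$, uniformly on $N$,
\[
\lim_{\tau\to+\infty}\tau\,\zeta(z,\tau,d)=\frac zd,\qquad\zeta(z,0,d)=\sqrt{\frac zd},\qquad\lim_{\tau\to-\infty}\frac{\zeta(z,\tau,d)}{|\tau|}=1 .
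\]
Since $w_-/d=(k-2)w_+$, dominated convergence proves all of (1) except the positivity of $\pi_\tau$.

{\bf Step 2. Inversion of the resolvent.} Let $b=1$ and let $g$ be as in Appendix \ref{appendix resolvent}. By It\^o's formula, $P_tg=g+\int_0^te^{sA}Lg\d s$ almost everywhere. For $\xi\le0$, the residue theorem gives
\[
\int_0^te^{s\xi}\d s=\frac1{2\pi i}\int_\Gamma\frac1{z/t-\xi}\,\frac{e^z}z\d z .
\]
By the spectral theorem,
\[
P_tg(x)=\frac1{2\pi i}\int_\Gamma u_{z/t}(x)\,\frac{e^z}z\d z
\]
for a.e.\ $x$. The left hand side is continuous in $x$, since \eqref{eq sde} has locally Lipschitz coefficients and does not explode. The right hand side is continuous on $\Omega$ by Theorem \ref{theorem resolvent} and dominated convergence. So the identity holds for all $x\in\Omega$.

The scaling relation $\zeta(z/t,\delta,d)=t^{-1/2}\zeta(z,\delta\sqrt t,d)$ shows that
\[
\pi_{\delta\sqrt t}(g)=\frac1{2\pi i}\int_\Gamma c_{z/t}\,\frac{e^z}z\d z .
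\]
For $t\ge1$, $x\in Q$ and $z\in\Gamma$, Theorem \ref{theorem resolvent} gives
\[
|u_{z/t}(x)-c_{z/t}|\le\big(C\varrho+K(|\delta|+t^{-1/2})\big)(1+|z|)^{m+2}.
\]
Since $e^z$ decays exponentially along $\Gamma$, we conclude that
\begin{equation}\label{eq final}
\sup_{x\in Q}\big|P_tg(x)-\pi_{\delta\sqrt t}(g)\big|\le C\varrho+K\big(|\delta|+t^{-1/2}\big).
\end{equation}

{\bf Step 3. General test functions.} Let $|g|\le1$ and $\mathrm{Lip}(g)\le1$. By scaling and mollification, \eqref{eq final} applies to $g(1-\psi)$ and to $1-\psi$, with larger constants. The remaining part satisfies $\pi_{\delta\sqrt t}(g\psi)=0$ and
\[
|P_t(g\psi)|\le P_t\psi=\pi_{\delta\sqrt t}(1-\psi)-P_t(1-\psi).
\]
So \eqref{eq final} holds for all such $g$. As $\varrho>0$ is arbitrary and $C$ does not depend on it, this proves (2). The case $\varrho=0$ is the estimate in (3). Choosing $\delta=\tau/\sqrt t$ in (2) exhibits $\pi_\tau$ as a limit of probability measures, which completes the proof of (1).

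{\bf Step 4. Optimality.} Let $0\le g\in C_c^\infty(\{r>r_0\})$ with $g\not\equiv0$, so that $\pi_\tau(g)=0$ for all $\tau$. For $0<\delta\le\delta_0$ we have $\mu(\Omega)\le C/\delta$. By Theorem \ref{theorem off}, $\lim_{t\to\infty}P_tg(x)\ge c\,\delta$ for some $c>0$ independent of $\delta$.

For $\delta=0$ and real $\lambda\in(0,1]$, identity \eqref{eq duality} with $v=\phi$ and Lemma \ref{lemma residual} give $\cB(\phi,\phi)\le K\sqrt\lambda$. By the Cauchy--Schwarz inequality,
\[
\mu(g)^2=\cB\big((\lambda-A)^{-1}g,\phi\big)^2\le K\sqrt\lambda\int_0^\infty e^{-\lambda t}\int g\,P_tg\d\mu\d t .
\]
If $P_tg$ were $o(t^{-1/2})$ uniformly on $Q=\operatorname{supp}g$, the right hand side would tend to zero as $\lambda\to0$, which is impossible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma weights}]
Let $H$ be a positive definite $k\times k$ matrix. The volume of $\{z:z^THz\le1\}$, divided by that of the unit ball, is $\det(H)^{-1/2}$. In polar coordinates, the same ratio is $\int(\omega^TH\omega)^{-k/2}\d\omega$. This is the formula for $w_+$. The formula for $w_-$ follows by applying it to $H+uI$ in the identity
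\[
(\omega^TH\omega)^{1-k/2}=\frac{k-2}2\int_0^\infty\big(\omega^T(H+uI)\omega\big)^{-k/2}\d u,\qquad|\omega|=1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem occupation}]
{\bf Step 1.} Let $0\le V\in C_c^\infty(\R^m)$, $p>0$, $b=p+V$ and $g=1/b-1/p$. After enlarging $R$, Theorem \ref{theorem resolvent} applies to a multiple of $g$. For real $\lambda>0$, formula \eqref{eq feynman-kac} and It\^o's formula give
\[
u_\lambda(x)=\lambda\,\E_x\int_0^\infty e^{-\lambda\int_0^tb(\theta_s)\d s}\,(bg)(\theta_t)\d t=\lambda\,\E_x\int_0^\infty e^{-\lambda\int_0^tb(\theta_s)\d s}\d t-\frac1p .
\]
This holds for a.e.\ $x$, and then for all $x\in\Omega$ by continuity. Since $\delta=0$,
\[
c_\lambda=\frac{\pi_0(g\,b^{1/2})}{\pi_0(b^{1/2})}=\frac{\pi_0(b^{-1/2})}{\pi_0(b^{1/2})}-\frac1p .
\]
Put $F_\lambda(t)=\E_x\exp(-t\,\Xi_{t/\lambda}(V))$. After a change of variables, Theorem \ref{theorem resolvent} yields
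\begin{equation}\label{eq double laplace}
\lim_{\lambda\to0}\int_0^\infty e^{-pt}F_\lambda(t)\d t=\frac{\pi_0(b^{-1/2})}{\pi_0(b^{1/2})} .
\end{equation}

{\bf Step 2.} We compute the same transform for $\Xi$. Let $X(h)=\sum_i\xi_i^{-2}h(Y_i)$. Campbell's formula gives $\E e^{-X(h)}=\exp(-\sqrt\pi\,\pi_0(h^{1/2}))$ for bounded $h\ge0$. We take $h=tb+u$ and differentiate at $u=0$ to find
\begin{align*}
\int_0^\infty e^{-pt}\,\E e^{-t\,\Xi(V)}\d t&=\E\,\frac{X(1)}{X(b)}=\int_0^\infty\E\big[X(1)e^{-tX(b)}\big]\d t\\
&=\int_0^\infty\frac{\sqrt\pi\,\pi_0(b^{-1/2})}{2\sqrt t}\,e^{-\sqrt{\pi t}\,\pi_0(b^{1/2})}\d t=\frac{\pi_0(b^{-1/2})}{\pi_0(b^{1/2})} .
\end{align*}

{\bf Step 3.} The functions $F_\lambda$ take values in $[0,1]$ and are Lipschitz with constant $\sup V$. By \eqref{eq double laplace}, Step 2, the Arzel\`a--Ascoli theorem and the uniqueness of Laplace transforms, $F_\lambda(t)\to\E e^{-t\,\Xi(V)}$ for every $t$. Evaluating at $t=1$, we obtain
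\[
\lim_{\lambda\to0}\E_xe^{-\Xi_{1/\lambda}(V)}=\E e^{-\Xi(V)} .
\]
By uniform approximation, this holds for all $0\le V\in C_c(\R^m)$. Convergence of these Laplace functionals is equivalent to convergence in distribution for the vague topology \cite[Theorem 4.11]{Ka}. All measures involved are probability measures, and on these the vague and the weak topology coincide.
\end{proof}

\end{document}
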